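# A Note on Rerouting Disjoint Paths in the Boolean Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $m\ge 2$ vertex-disjoint monotone paths between two levels of the Boolean lattice, and a new pair of comparable endpoints in these levels. We show that, if the pairing of endpoints may change, the new endpoints can always be accommodated by changing only $O(\log^2 m)$ of the paths. For every fixed distance of at least 2 between the levels, and with no restriction on the dimension, this is optimal up to a factor of $(\log\log m)^{O(1)}$. We also give a randomized algorithm that, given lookup access to the paths, adds a pair in expected time polynomial in the dimension.

## 1 Introduction

In analyzing a tester for monotonicity, Goldreich, Goldwasser and Ron [7] were led to the following statement, which was proved by Lehman and Ron [8]. Suppose that $m$ vertices in one level of the Boolean lattice are matched to $m$ vertices in another level, so that matched vertices are comparable. Then the two sets are joined by $m$ vertex-disjoint monotone paths. The paths cannot always respect the given matching. An example due to Kleitman appears in [7], and the remedy offered there is to shift the whole matching cyclically.

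Must the remedy be so global? Suppose that $m$ paths are already in place, and one more comparable pair arrives. The Lehman–Ron theorem guarantees that $m+1$ disjoint paths exist. *How many of the old paths have to change?* A priori the answer could be $m$, which may be exponential in the dimension $n$.

We show that the worst-case answer is $(\log m)^{2-o(1)}$. Let $\ell$ denote the distance between the two levels.

- It always suffices to change $O(\log^2 m)$ paths, for all $n$ and $\ell$, and however the old paths were chosen (Theorem 1).
- A random walk finds a rerouting, not necessarily a smallest one, after inspecting $O(\ell n\log(mn))$ vertices in expectation (Theorem 2).
- For every fixed $\ell\ge2$, it may be necessary to change $\log^2m/(\log\log m)^{O(1)}$ paths (Theorem 3). In these examples $n$ is polynomial in $m$.

The proofs do not use the Lehman–Ron theorem, which follows from either of the first two results by induction on $m$.

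The question does not seem to have been considered before. Bastide, Groenland, Jacob and Johnston [1] generalize the theorem by an induction that adds one chain at a time, but they do not bound the number of chains affected. Briët et al. [4] give much stronger examples of matchings that cannot be respected. Comin, Labarre, Rizzi and Vialette [6] compute the $m$ paths in time $O(m^{5/2}n^{3/2}\ell)$; Theorem 2 does so in expected time $O(m\ell n^2\log(mn))$. For general bipartite graphs in which the vertices of one side arrive online, Bernstein, Holm and Rotenberg [2] obtain a squared-logarithmic bound on the *amortized* number of changes to a matching. Our bound holds for each single addition.

Several ideas are borrowed. The "slide" step of our algorithm is the alternating walk in Chakrabarty and Seshadhri's proof of the Lehman–Ron theorem [5]; we add a random reset, which makes the walk short. Deducing short augmenting paths from expansion is standard (see [2]). Our Lemma 2 is an entropy analogue of the degree comparison in [8]. It is also a relative of the curved Brunn–Minkowski inequality of Ollivier and Villani [9], and of entropy convexity along Schrödinger bridges on graphs [10].

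## 2 Preliminaries

We view vertices of the lattice as subsets of $[n]$, and write $v+i$ and $v-i$ for $v\cup\{i\}$ and $v\setminus\{i\}$. Let $L_k$ be the set of vertices of size $k$. An *edge* is a pair $(u,u+i)$ with $i\notin u$, and $i$ is its *direction*. All paths go upwards.

Fix $r<s$ and let $\ell=s-r$. A *linkage* from $R\subseteq L_r$ to $S\subseteq L_s$ is a set $\mathcal P$ of $m=|R|=|S|$ vertex-disjoint paths from $R$ to $S$. The vertices on these paths are *occupied*, the other vertices are *free*, and the edges of the paths are *used*. For a used edge $(u,v)$ we write $v=\mathrm{next}(u)$ and $u=\mathrm{prev}(v)$.

**Definition 1** *A* request *for $\mathcal P$ is a pair $x\subset y$ with $x\in L_r\setminus R$ and $y\in L_s\setminus S$. A linkage $\mathcal P'$* serves *the request if it goes from $R\cup\{x\}$ to $S\cup\{y\}$. The* cost *of the request is the minimum of $|\mathcal P\setminus\mathcal P'|$ over all such $\mathcal P'$.*

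Note that $\mathcal P'$ need not join $x$ to $y$.

We use an auxiliary network $A$. It has two nodes, $v^-$ and $v^+$, for each vertex $v$ with $r\le|v|\le s$, and the following arcs:

- a *forward* arc $u^+\to v^-$ for every edge $(u,v)$;
- a *backward* arc $v^-\to u^+$ for every used edge $(u,v)$;
- an *inner* arc $v^-\to v^+$ for every free vertex $v$.

The *cost* of a walk in $A$ is its number of backward arcs.

**Lemma 1** *If $A$ has a walk of cost at most $t$ from $x^+$ to $y^-$, then the request $(x,y)$ has cost at most $t$.*

**Proof:** Erase loops from the walk. If $(u,v)$ is used, then the only arc entering $u^+$ comes from $v^-$, so the loop-free walk does not take the forward arc of $(u,v)$. Add to $\mathcal P$ the edges of the forward arcs of the walk, and delete the edges of its backward arcs. Every occupied vertex keeps its in-degree and its out-degree. The vertex $x$ gains an outgoing edge, $y$ gains an incoming edge, and every other free vertex on the walk gains one of each. The result is a linkage that serves the request, and it contains every old path that lost no edge. ■

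We use two classical facts (see [3]). First, any $N$ vertices of the lattice span at most $\frac12N\log_2N$ edges. Second, every subcube can be partitioned into paths that are symmetric about its middle level. Entropy $H$ and mutual information $I$ are taken with natural logarithms.

## 3 The Upper Bound

We explore $A$ forwards from $x^+$ and backwards from $y^-$, and keep track of the comparable pairs formed by the two explorations. The following lemma forces the set of such pairs to grow as long as it is obstructed by occupied vertices.

**Lemma 2** *Let $U\subseteq L_a$ and $W\subseteq L_b$, where $j=b-a\ge2$. Suppose that all paths from $U$ to $W$ lie in a set of at most $2^D$ vertices. Then for every random pair $(u,w)\in U\times W$ with $u\subset w$, there is a random path $v_0,\dots,v_j$ from $U$ to $W$ such that*
$$H(v_1)+H(v_{j-1})\ \ge\ H(u)+H(w)+\frac{j-1}{2D}.$$

**Proof:** Among the random paths in which $v_0$ is distributed as $u$ and $v_j$ as $w$, take one of maximum entropy. It is a Markov chain, since otherwise the Markov chain with the same laws of consecutive pairs would have larger entropy. Similarly, it is uniformly distributed given its two ends. In particular, exchanging two consecutive directions preserves its law. We need two claims.

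**Claim 1:** *Let $\alpha,\beta$ be random variables with the same finitely supported law $\pi$, such that $\alpha\ne\beta$ always. Let $P(i'|i)=\Pr[\beta=i'\mid\alpha=i]$. Then $I(\alpha;\beta)\ge \mathrm E\,\pi(\beta)$ and $I(\alpha;\beta)\ge\frac12\,\mathrm E\,P(\beta|\alpha)$.*

**Claim 2:** *For $0<k<j$, we have $2H(v_k)-H(v_{k-1})-H(v_{k+1})\ge 1/(2D)$.*

**Proof of Claim 1:** By Jensen's inequality, every positive function $f$ satisfies
$$\mathrm E\ln f(\alpha,\beta)-I(\alpha;\beta)\ \le\ \ln\sum_{i\ne i'}\pi(i)\pi(i')f(i,i').$$
For $f(i,i')=1/(1-\pi(i'))$ the sum equals 1. For $f(i,i')=1+P(i'|i)$ it equals $\big(1-\sum_i\pi(i)^2\big)+\sum_{i'}\pi(i')^2=1$. It remains to use $-\ln(1-t)\ge t$ and $\ln(1+t)\ge t/2$ on $[0,1]$. □

**Proof of Claim 2:** Write $(p,v,q)=(v_{k-1},v_k,v_{k+1})$, and let $\alpha$ and $\beta$ be the directions of $(p,v)$ and $(v,q)$. By the chain rule,
$$2H(v)-H(p)-H(q)=\big[H(\alpha|p)-H(\beta|v)\big]+\big[H(\beta|q)-H(\alpha|v)\big].$$
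The variables $\alpha$ and $\beta$ have the same law given $p$, and also given $q$. By the Markov property, $H(\beta|v)=H(\beta|p,\alpha)$ and $H(\alpha|v)=H(\alpha|q,\beta)$. So the two brackets equal $I(\alpha;\beta|p)$ and $I(\alpha;\beta|q)$.

Let $\mu(\cdot)$ denote the probability that the path visits a given vertex or edge. By Claim 1,
$$I(\alpha;\beta|p)\ge\tfrac12\,\mathrm E\frac{\mu(v,q)}{\mu(v)}\qquad\text{and}\qquad I(\alpha;\beta|q)\ge \mathrm E\frac{\mu(v,q)}{\mu(q)}.$$
Their sum is therefore at least $\frac12\mathrm E\,\theta$, where $\theta=\mu(v,q)/\min\{\mu(v),\mu(q)\}$.

For $t>0$, let $K_t$ be the set of vertices in the levels of $v$ and $q$ on which $\mu>t$. Then $|K_t|\le2^D$ and $\int_0^1|K_t|\,dt=2$. Summing over the edges between these two levels,
$$\mathrm E\,\frac1\theta\ \le\ \sum_{(v',q')}\min\{\mu(v'),\mu(q')\}\ =\ \int_0^1\#\{\text{edges in }K_t\}\,dt\ \le\ \frac D2\int_0^1|K_t|\,dt\ =\ D.$$
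Hence $\mathrm E\,\theta\ge1/D$. □

Summing Claim 2 over $k$ gives the lemma. ■

Now fix a linkage and a request $(x,y)$. Let $K$ be the set of vertices that contain a member of $R\cup\{x\}$ and are contained in a member of $S\cup\{y\}$. Then $|K|\le2^D$ for
$$D=\ell+2\log_2(m+1).$$
Let $\Pi_t(a,b)$ be the set of pairs $(u,w)\in L_a\times L_b$ with $u\subsetneq w$ for which $A$ has a walk from $x^+$ to $u^+$ and a walk from $w^-$ to $y^-$, each of cost at most $t$. Both ends of a backward arc are occupied, and the other arcs never descend. Hence such a $u$ contains a member of $R\cup\{x\}$, and such a $w$ is contained in a member of $S\cup\{y\}$. Thus every path from $u$ to $w$ lies in $K$.

We measure the size of $\Pi_t(a,b)$ by
$$N_t(a,b)=\max\ \exp\Big(\frac{H(u)+H(w)}2\Big),$$
where the maximum is over all random pairs $(u,w)\in\Pi_t(a,b)$. We set $N_t(a,b)=0$ if $\Pi_t(a,b)$ is empty. Note that $N_0(r,s)\ge1$, and that always $N_t(a,b)\le2^D$.

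**Lemma 3** *Suppose that $A$ has no walk of cost at most $2t$ from $x^+$ to $y^-$, and that $\Pi_t(a,b)\neq\emptyset$. Then $j=b-a\ge2$, and*
$$\sum_{a'\in\{a,a+1\}}\ \sum_{b'\in\{b-1,b\}}N_{t+1}(a',b')\ \ge\ \Big(1+\frac{j-1}{4D}\Big)N_t(a,b).$$

**Proof:** If $j=1$, then a forward arc completes a walk of cost at most $2t$. So $j\ge2$.

Apply Lemma 2 to a random pair attaining $N_t(a,b)$, with $U$ and $W$ the supports of its two members. The ends of the resulting path always form a pair in $\Pi_t(a,b)$. Let $u'=v_1$ if $v_1$ is free, and $u'=\mathrm{prev}(v_1)$ otherwise. Let $w'=v_{j-1}$ if $v_{j-1}$ is free, and $w'=\mathrm{next}(v_{j-1})$ otherwise.

There are walks of cost at most 1 from $v_0^+$ to $u'^+$ and from $w'^-$ to $v_j^-$. Also $u'\subseteq v_1\subseteq v_{j-1}\subseteq w'$. If $u'=w'$, then $j=2$ and $v_1$ is free, which again completes a walk of cost at most $2t$. Hence $(u',w')\in\Pi_{t+1}(c)$, where $c=(|u'|,|w'|)$ is one of the four pairs of levels in the sum.

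Since $u'$ determines $v_1$ and $w'$ determines $v_{j-1}$,
$$\ln N_t(a,b)+\frac{j-1}{4D}\ \le\ \frac{H(u')+H(w')}2\ \le\ H(c)+\mathrm E\ln N_{t+1}(c)\ \le\ \ln\sum_{a',b'}N_{t+1}(a',b'),$$
where the last step is Jensen's inequality. ■

**Theorem 1** *For every linkage of $m\ge2$ paths, every request can be served, and has cost $O(\log^2m)$. The implied constant is absolute.*

**Proof:** We first prove the bound $O(D^2)$. Suppose that $A$ has no walk of cost at most $2T$ from $x^+$ to $y^-$. Start with $(a,b)=(r,s)$ and apply Lemma 3 for $t=0,\dots,T-1$. At each step one of the following holds.

1. $N_{t+1}(a,b)\ge(1+\frac1{8D})N_t(a,b)$. In this case we keep $(a,b)$.
2. One of the three other pairs satisfies $N_{t+1}(a',b')\ge\frac{j-1}{24D}N_t(a,b)$. In this case we replace $(a,b)$ by $(a',b')$.

A step of the second kind decreases $j$. So there are fewer than $\ell$ such steps, and their factors multiply to at least
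$$\prod_{j=2}^{\ell}\frac{j-1}{24D}=\frac{(\ell-1)!}{(24D)^{\ell-1}}\ge e^{-24D}.$$
Hence $e^{-24D}(1+\frac1{8D})^{T-\ell}\le2^D$, which gives $T=O(D^2)$. By Lemma 1 the request has cost $O(D^2)$.

Let $h=\lceil\log_2m\rceil+3$. If $\ell\le2h$ then $D=O(\log m)$ and we are done. Otherwise, take a uniformly random path $x=p_0,\dots,p_\ell=y$. The expected number of occupied vertices among $p_h,\dots,p_{\ell-h}$ is at most
$$\sum_{i=h}^{\ell-h}\frac m{\binom\ell i}\ \le\ 2m\sum_{i\ge h}2^{-i}\ <\ 1.$$
Fix a path for which all these vertices are free. Apply the case already proved to the first $h$ steps of $\mathcal P$ with the request $(x,p_h)$, and to the last $h$ steps of $\mathcal P$ with the request $(p_{\ell-h},y)$. Join the two resulting linkages by the middle parts of the old paths and by $p_h,\dots,p_{\ell-h}$. An old path survives unless its first or its last part was changed. ■

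## 4 The Algorithm

The explorations of Section 3 may visit exponentially many vertices. We now replace them by a single random walk. A *lookup* tells whether a given vertex is occupied and, if so, returns its neighbors on its path.

The following procedure is given an edge $(u_0,v_0)$ with $r<|v_0|<s$, and finds a walk in $A$ from $u_0^+$ to $v_0^+$. It maintains an edge $(u,v)$, initially $(u_0,v_0)$, together with a walk from $u_0^+$ to $u^+$ and a walk from $v^+$ to $v_0^+$. It does not modify $\mathcal P$.

**Algorithm 1:** Repeat the following.

1. If $v$ is free, join the two walks by $u^+\to v^-\to v^+$ and stop. Otherwise perform Step 2 with probability $1/(n+1)$, and Step 3 with the remaining probability.
2. (*Reset.*) Extend the first walk by $u^+\to v^-\to\mathrm{prev}(v)^+$. The new edge is $(\mathrm{prev}(v),v)$.
3. (*Slide.*) Let $i$ be the direction of $(u,v)$, let $w=\mathrm{next}(v)$, and let $z=w-i$.
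   - If $z$ is free, join the two walks by $u^+\to z^-\to z^+\to w^-\to v^+$ and stop.
   - Otherwise let $u'=\mathrm{prev}(z)$ and $v'=u'+i$. Extend the walks by $u^+\to z^-\to u'^+$ and by $v'^+\to w^-\to v^+$. The new edge is $(u',v')$.

**Theorem 2** *For every linkage of $m\ge2$ paths, every request can be served using an expected number of $O(\ell n\log(mn))$ lookups. Consequently, given a matching of $m$ comparable pairs between $R\subseteq L_r$ and $S\subseteq L_s$, a linkage from $R$ to $S$ can be found in expected time $O(m\ell n^2\log(mn))$.*

**Proof:** Let $\mu_t(e)$ be the probability that Algorithm 1 completes $t$ iterations without stopping and then holds the edge $e$.

The reset map is at most $n$-to-1, and always produces a used edge. The slide map always produces an unused edge, because $\mathrm{next}(u')=z\ne v'$. It is also 1-to-1, since from $(u',v')$ we recover $i$, and then $v=\mathrm{prev}(\mathrm{next}(u')+i)$. The two images are thus disjoint, and the Cauchy–Schwarz inequality gives
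$$\|\mu_{t+1}\|_2^2\ \le\ \left(\frac{n}{(n+1)^2}+\frac{n^2}{(n+1)^2}\right)\|\mu_t\|_2^2\ =\ \frac n{n+1}\,\|\mu_t\|_2^2.$$
For $t\ge1$ the lower end of the current edge is occupied, so $\mu_t$ is supported on at most $mn$ edges. Hence $\|\mu_t\|_1\le\sqrt{mn}\,(\frac n{n+1})^{t/2}$, and the expected number of iterations is $O(n\log(mn))$.

To serve $(x,y)$, take any path $x=p_0,\dots,p_\ell=y$, and run Algorithm 1 on $(p_{k-1},p_k)$ for $k=1,\dots,\ell-1$. Concatenate the walks, append the arc $p_{\ell-1}^+\to y^-$, and apply Lemma 1. For the second assertion, insert the pairs one at a time, storing vertices in a trie so that each lookup or update takes time $O(n)$. ■

## 5 The Lower Bound

We shall construct a linkage and a monotone integer function $\rho$ with two properties. Along the last edge of each path, $\rho$ increases by at most 1. And in the domain of $\rho$, which is closed under taking subsets, every free vertex of $L_{s-1}$ has a very large value of $\rho$. A repair that starts where $\rho$ is small must then travel a long way.

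We first build a coarse version, in which $\rho$ takes about $\log m$ values. We then split each value into nearly $\log m$ values. Until the end we work with a fractional form of the last edges, namely with edge weights.

Fix $\ell\ge2$ and let $g=\ell+3$. Let $d$ be an odd integer that is sufficiently large in terms of $\ell$, and put
$$k=g+\frac{d-3}2,\qquad s=k+1,\qquad r=s-\ell.$$
Let $Y$ be a set of $d$ coordinates. Form a rooted tree of depth $d$ whose nodes are $g$-sets of coordinates outside $Y$. The root is any such set. A node $F$ of depth less than $d$ has, for each $a\in F$, a child $F-a+c$. Here $c$ is a new coordinate, created for this child and called its *tag*.

For a vertex $v$ write $\bar v=v\setminus Y$. Let $B$ be the set of all $v$ such that $\bar v$ is contained in some node. It is closed under taking subsets. The *owner* of $v\in B$ is the deepest node whose tag lies in $v$, or the root if $v$ contains no tag. The owner contains $\bar v$. Let $\rho_0(v)$ be the depth of the owner; this is a monotone function on $B$.

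The vertices owned by $F$ form a subcube, the *cell* of $F$. For the root it is $\{v:v\subseteq F\cup Y\}$, and for a node with tag $c$ it is $\{v:c\in v\subseteq F\cup Y\}$.

Let $G$ be the bipartite graph of all edges between $B\cap L_k$ and $B\cap L_{k+1}$. Define weights $\omega_0$ on its edges as follows.

- An edge with direction in $Y$ has weight 1.
- An edge $(v,v+c)$ has weight 2 if $c$ is the tag of a child $F-a+c$ of the owner $F$ of $v$, with $a\notin v$.
- All other edges have weight 0.

The *degree* of a vertex is the total weight of its edges. For $v\in B\cap L_k$ with $\rho_0(v)<d$,
$$\deg(v)=d-(k-|\bar v|)+2(g-|\bar v|)=k+3-|\bar v|.\tag{1}$$
A vertex $w\in B\cap L_{k+1}$ meets at most one edge of weight 2, since the direction of such an edge is the deepest tag in $w$. Hence
$$\deg(w)\le k+3-|\bar w|,\quad\text{with strict inequality if }\rho_0(w)=0.\tag{2}$$

The next lemma lets us confine selected edges to the places where a given block of coordinates has many ones, or few ones, without changing any degree. For a block $X\subseteq Y$ let $\xi_X(v)=|v\cap X|-|X|/2$. We call a function or a set *$Z$-symmetric* if it is invariant under all permutations of the coordinates in $Z$.

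**Lemma 4** *There is an absolute constant $C_1\ge1$ for which the following holds. Let $X\subset Z\subseteq Y$, where $|Z|\ge0.9d$ and $|X|=\sigma^2$ for an even integer $\sigma$ with $10\le\sigma\le\sqrt d/10$. Let $\omega\ge0$ be $Z$-symmetric weights on $G$. Let $E^+$ and $E^-$ be disjoint $Z$-symmetric sets of edges with directions outside $Z$. Suppose that $E=E^+\cup E^-$ has total weight at most $\phi$ at each vertex, and that every end $v$ of an edge of $E$ has $|\xi_Z(v)|\le3\sigma$.*

*Then there are $(Z\setminus X)$-symmetric real weights $\omega'$, with the same degrees as $\omega$, such that:*

1. *On $E$ we have $0\le\omega'\le C_1\omega$. Moreover, $\omega'$ vanishes on $E^+$ except where $\sigma\le\xi_X\le2\sigma$, and vanishes on $E^-$ except where $-\sigma\le\xi_X\le0$.*
2. *We have $|\omega'-\omega|\le C_1\phi/\sigma$ for directions in $X$, and $|\omega'-\omega|\le C_1\phi\sigma/d$ for directions in $Z\setminus X$.*
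3. *On all other edges, $\omega'=\omega$.*

**Proof:** Let $b=\sigma^2$, and let $h$ be an integer within $3\sigma$ of $|Z|/2$. Then $h-b$ and $|Z|-h-b$ are both at least $d/3$. Let $M$ be the size of the intersection of $X$ with a uniformly random $h$-subset of $Z$, and let $p(t)=\Pr[M=t]$. All implied constants in this proof are absolute.

**Claim 3:** *We have $p(t)=\Theta(1/\sigma)$ for $|t-b/2|\le2\sigma$. Also, for $0\le t<b$,*
$$\min\{\Pr[M\le t],\Pr[M>t]\}=O\big(p(t)(b-t)/\sigma\big).$$

**Proof of Claim 3:** We have
$$\frac{p(t+1)}{p(t)}=\frac{b-t}{t+1}\cdot\frac{h-t}{|Z|-h-b+t+1}.$$
For $|t-b/2|\le2\sigma$ both factors are $e^{O(1/\sigma)}$, so the values of $p$ in this range agree up to a constant factor. The mean of $M$ is within $\sigma$ of $b/2$, and its variance is at most $\sigma^2/4$. By Chebyshev's inequality the range has probability at least $3/4$, and the first assertion follows.

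The displayed ratio decreases with $t$. So for $t\le b/2$,
$$\frac{\Pr[M\le t]}{p(t)}\le\frac{\Pr[M\le b/2]}{p(b/2)}=O(\sigma)=O\Big(\frac{b-t}{\sigma}\Big).$$
For $t\ge b/2$ we get in the same way $\Pr[M>t]=O(\sigma\,p(t+1))$, and the formula for the ratio gives $p(t+1)\le6p(t)(b-t)/b$. □

Consider an orbit of edges of $E$ under the permutations of $Z$. The weight is constant on it. The two ends of each edge have the same intersection with $Z$, and this intersection ranges over all $h$-subsets of $Z$, for some $h$ as above. Set the weight to zero outside the range of $\xi_X$ prescribed in Item 1. Inside the range, divide the weight by the probability of the range, which is $\Omega(1)$ by Claim 3. This gives Item 1 and preserves the total weight of each orbit.

It remains to restore the degrees. Let $V$ be an orbit of vertices that meets $E$, let $h=|v\cap Z|$ for $v\in V$, and let $V_t=\{v\in V:|v\cap X|=t\}$. All degrees in $V_t$ have changed by the same amount $f(t)$, where $|f(t)|=O(\phi)$ and $\sum_tp(t)f(t)=0$. Let $\Phi(t)=\sum_{t'\le t}p(t')f(t')$. Then $\Phi(-1)=\Phi(b)=0$, and by Claim 3,
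$$|\Phi(t)|=O\big(\phi\,p(t)(b-t)/\sigma\big).$$

Suppose that $V\subseteq L_k$. For $0\le t<b$, consider the vertices of $L_{k+1}$ that agree with $V$ outside $Z$ and have $t+1$ elements in $X$. They are joined to $V_t$ by $|V|p(t)(b-t)$ edges with directions in $X$. They are joined to $V_{t+1}$ by $\frac{h-t}{t+1}\ge\frac d{3b}$ times as many edges with directions in $Z\setminus X$. Subtract a total of $|V|\Phi(t)$ evenly from the first set of edges, and add the same total evenly to the second.

This changes no degree in $L_{k+1}$. Once it is done for all $t$, each degree in $V_t$ has changed by $(\Phi(t-1)-\Phi(t))/p(t)=-f(t)$, as required. The change per edge is $O(\phi/\sigma)$ in the first set and $O(\phi\sigma/d)$ in the second.

An orbit $V\subseteq L_{k+1}$ is treated in the same way after complementing all coordinates in $Z$. Each edge with direction in $Z$ is modified at most once for the orbit of each of its ends, so Items 2 and 3 follow. ■

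We now refine $\rho_0$ by appending digits to it, as in an odometer. Each new digit counts ones in one of two blocks, and the parity of the number read so far decides which block. Using Lemma 4, we allow that number to advance only when the current block shows the largest digit and the other block shows zero.

**Lemma 5** *There are an integer $\Lambda\ge d/(\log d)^{C}$, where $C$ is an absolute constant, a monotone integer function $\rho$ on $B$ with $\lfloor\rho/\Lambda\rfloor=\rho_0$, and weights $\omega\ge0$ on $G$ with the same degrees as $\omega_0$, such that every edge of positive weight raises $\rho$ by at most 1.*

**Proof:** Let $C_2=10C_1^2$. We define even integers $\sigma_J>\dots>\sigma_0$ from the top down. Let $\sigma_J$ be the largest even integer not exceeding $\sqrt d/10$, and let $\sigma_{i-1}$ be the largest even integer with $C_2\sigma_{i-1}^2\le\sigma_i$. We stop at the last term that is at least $2g$, and index the terms so that this one is $\sigma_0$.

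Then $\sigma_0\le4C_2g^2$, $\ \sigma_i\le4C_2\sigma_{i-1}^2$, and $J\le\log_2\log_2d$. Hence, for a suitable absolute $C$ and $d$ large in terms of $\ell$,
$$\Lambda:=\prod_{i=1}^J\sigma_i\ \ge\ \prod_{i=1}^J\frac{\sigma_i^2}{4C_2\sigma_{i-1}^2}\ =\ \frac{\sigma_J^2}{(4C_2)^J\sigma_0^2}\ \ge\ \frac d{(\log d)^C}.$$

Choose pairwise disjoint blocks $X_{i,0},X_{i,1}\subset Y$ of size $\sigma_i^2$, for $1\le i\le J$. The blocks of the first $i$ stages have at most $4\sigma_i^2\le d/25$ coordinates in total. Let $Z_i$ be the rest of $Y$. Define
$$\rho_i(v)=\sigma_i\,\rho_{i-1}(v)+\min\big\{\sigma_i-1,\ \max\{0,\xi_{X_{i,e}}(v)\}\big\},\qquad\text{where } e=\rho_{i-1}(v)\bmod2 .$$
By induction, $\rho_i$ is monotone and does not depend on the coordinates in $Z_i$. Also $\lfloor\rho_i/\sigma_i\rfloor=\rho_{i-1}$.

We construct $Z_i$-symmetric weights $\omega_i\ge0$, with the same degrees as $\omega_0$, such that:

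(a) every edge with direction in $Z_i$ has weight within $(\sigma_1^2+\dots+\sigma_i^2)/d\le1/50$ of 1;

(b) every edge of positive weight raises $\rho_i$ by at most 1;

(c) at each vertex, the edges that raise $\rho_i$ have total weight at most $5\sigma_i^2$.

These hold for $i=0$, where the total in (c) is at most $2g$. The lemma will follow with $\rho=\rho_J$ and $\omega=\omega_J$.

Given $\omega_{i-1}$, let $E_e$ be the set of edges of positive weight that raise $\rho_{i-1}$ and whose lower end has $\rho_{i-1}\equiv e\pmod2$. Their directions lie outside $Z_{i-1}$. We apply Lemma 4 twice, with $\sigma=\sigma_i$, and let $\omega_i$ be the result.

1. First take $Z=Z_{i-1}$, $X=X_{i,0}$ and $(E^+,E^-)=(E_0,E_1)$. Then discard from $E_0$ and $E_1$ the edges whose weight has become zero.
2. Next take $Z=Z_{i-1}\setminus X_{i,0}$, $X=X_{i,1}$ and $(E^+,E^-)=(E_1,E_0)$.

We check the hypotheses. Every vertex of $G$ has $|\xi_Y|\le g$. So in the first application $|\xi_Z|\le g+2\sigma_{i-1}^2\le\sigma_i$. The edges that survive it have $|\xi_{X_{i,0}}|\le2\sigma_i$, so in the second application their ends have $|\xi_Z|\le3\sigma_i$. In both applications we may take $\phi=5C_1\sigma_{i-1}^2$, which gives $C_1\phi\le\sigma_i/2$.

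Thus each application changes a weight by at most $1/2$ for directions in its own block, and by at most $\sigma_i^2/(2d)$ for the other directions in $Z$. This gives (a). It also shows that all weights remain nonnegative, and that the weights in the directions of the two new blocks are at most 2.

Consider an edge of $E_e$ that survives both applications. Its ends have $\xi_{X_{i,e}}\ge\sigma_i$ and $\xi_{X_{i,1-e}}\le0$. Along it, $\rho_{i-1}$ rises by 1 while the new digit drops from $\sigma_i-1$ to 0. So it raises $\rho_i$ by exactly 1. Every other edge of positive weight leaves $\rho_{i-1}$ unchanged. Such an edge raises $\rho_i$ by at most 1, and can do so only if its direction lies in one of the two new blocks. This proves (b), and bounds the total in (c) by $5C_1^2\sigma_{i-1}^2+4\sigma_i^2\le5\sigma_i^2$. ■

**Theorem 3** *There is an absolute constant $C'$ such that for every $\ell\ge2$ and every $m\ge m_0(\ell)$ the following holds. In some dimension $n$, there are a linkage of at most $m$ paths between two levels at distance $\ell$, and a request for it of cost at least $\log^2m/(\log\log m)^{C'}$.*

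**Proof:** Take $\Lambda,\rho,\omega$ from Lemma 5. Let $Q=\{v\in B\cap L_k:\rho_0(v)<d\}$, and fix any $y\in L_{k+1}$ in the cell of the root.

We first choose the last edges of the paths. Give each edge $(v,w)$ of $G$ with $v\in Q$ the value $\omega(v,w)/\deg(v)$. The values sum to 1 at each $v\in Q$. Since $|\bar v|\le|\bar w|$, Eqs. (1) and (2) show that they sum to at most 1 at each $w$, and to less than 1 at $y$. A fractional matching in a bipartite graph is a convex combination of matchings. So there is a matching, made of edges of positive weight, that covers $Q$ and misses $y$.

Next we extend $Q$ downwards to $L_r$. Partition each cell into symmetric paths. In a cell other than that of the root, sizes range from 1 to $g+d$, so a symmetric path through $L_k$ starts at size at most $g+d+1-k=r$. In the cell of the root it starts at size at most $r-1$. We follow these paths from $Q$ down to $L_r$, and obtain a linkage $\mathcal P$ of $|Q|$ paths.

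Since $g+d=r+k-1\ge2r$, some symmetric path in the cell of the root starts at size exactly $r$. It does not reach $L_k$, so its first vertex $x$ is free. By applying a permutation of coordinates to the partition of this cell, we may assume that $x\subset y$. Thus $(x,y)$ is a request.

Let $\mathcal P'$ serve this request. Put $y_0=y$. Given $y_t$, let $v_t$ be its predecessor in $\mathcal P'$, and note that $v_t\in B$. If $v_t\in Q$, let $y_{t+1}$ be the successor of $v_t$ in $\mathcal P$. The rule $y_t\mapsto y_{t+1}$ is 1-to-1 and never produces $y$, so the $y_t$ are distinct. We have $\rho(y_0)<\Lambda$ and
$$\rho(y_{t+1})\le\rho(v_t)+1\le\rho(y_t)+1.$$
Hence $\rho(v_t)<d\Lambda$, and so $v_t\in Q$, for all $t\le(d-1)\Lambda$. For each such $t$, the linkage $\mathcal P'$ uses the edge $(v_t,y_t)$ while $\mathcal P$ uses $(v_t,y_{t+1})$. The $v_t$ lie on distinct paths of $\mathcal P$, so the request has cost at least $(d-1)\Lambda$.

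Finally, $|Q|\le g^d\,2^{g+d}$. Let $d$ be the largest odd integer for which this bound is at most $m$. Then $d=\Theta(\log m)$, with constants depending on $\ell$, and the theorem follows with $C'=C+1$. ■

## 6 Observations Concerning Theorem 1

Theorem 1 limits the damage that an obstruction such as Kleitman's can do to the rest of a matching.

**Proposition 1** *Let $\psi$ be a matching of $m\ge2$ comparable pairs between $R\subseteq L_r$ and $S\subseteq L_s$. Suppose that all but $q$ of the pairs can be joined by vertex-disjoint paths that respect $\psi$. Then some linkage from $R$ to $S$ respects $\psi$ on all but $O(q\log^2m)$ pairs.*

**Proof:** Insert the $q$ remaining pairs one at a time, using Theorem 1. ■

It matters that the pair is added rather than removed. For $m\ge3$ and $j\in\mathbb Z_m$, let $x_j=\{j\}$ and $y_j=\{j,j+1\}\cup T_j$, where the $T_j$ are disjoint sets of $\ell-1$ further coordinates. Join each $x_j$ to $y_j$; these paths are disjoint. Now remove the comparable endpoints $x_1$ and $y_0$. The remaining endpoints can still be linked, but only by joining each $y_j$ to $x_{j+1}$, so no old path survives.

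It also matters that the added pair is comparable. Start with the same paths for $1\le j\le m-2$ only, and add the incomparable endpoints $x_{m-1}$ and $y_0$. Again a linkage exists, and again no old path survives.

We have not determined whether the factor $(\log\log m)^{O(1)}$ between Theorems 1 and 3 can be removed, nor how the worst-case cost depends on $\ell$. Also, Theorem 1 bounds the cost by $O(n^2)$, but the examples of Theorem 3 use too many coordinates to show that this bound is nearly tight.
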